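# Almost Sure Convergence of a Monotone Two-Variable Decomposition Algorithm for Locally Lipschitz Problems with One Linear Constraint and Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Problems with one linear equality constraint and bounds are often solved by descent methods that change two variables at a time. Lin, Lucidi, Palagi, Risi and Sciandrone proved that the limit points of their decomposition model are stationary if the objective function is continuously differentiable and every point of the level set has a component strictly between its bounds. We define a randomized algorithm that needs neither hypothesis. Each step is feasible, changes at most two variables and does not increase the objective function. For any locally Lipschitz function and almost every feasible starting point, all limit points are Clarke stationary with probability one. No convexity or separability is required. An example shows that exceptional starting points are unavoidable for such methods, and that the free acceptance rule of the earlier model must be given up. We also bound the number of updates when the feasible set is bounded, the starting point is uniformly distributed and the parameters are tuned to a relative accuracy $\varepsilon$. With $n$ variables, $O(n^4\varepsilon^{-2}\log(1/\varepsilon))$ updates solve a convex problem with high probability. Without convexity, $O(n^5\varepsilon^{-4})$ updates give approximate Goldstein stationarity in expectation.

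**Keywords** Decomposition methods · Nonsmooth optimization · Clarke stationarity · Randomized line search

## 1 Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad a^Tx=b,\quad l\le x\le u, \tag{1}$$

where $f:R^n\to R$ is locally Lipschitz, $a_i\ne0$ and $-\infty\le l_i<u_i\le+\infty$ for all $i$. Smooth instances of (1) include the training of support vector machines. Instances that are neither smooth nor separable arise in minimax resource allocation and in portfolio selection with piecewise linear risk measures.

A feasible move must change at least two variables. We call a method a *monotone two-variable method* if its points are feasible, consecutive points differ in at most two components, and $f$ never increases from one point to the next.

Lin et al. (Ref. [1]) proposed a decomposition model in which an Armijo search along a two-variable direction gives a reference value. Any feasible point that does not exceed this value and has a free component, that is, one strictly between its bounds, may then be accepted. Their main result (Proposition 6.1 of Ref. [1]) states that all limit points are stationary under two hypotheses:

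- (H1) $f$ is continuously differentiable;
- (H2) every point of the initial level set has a free component.

Hypothesis (H2) is retained by the almost cyclic method of Ref. [2]. It is avoided by the greedy rules of Refs. [3–5] and by the random rules of Refs. [6–8], for which convergence rates are known. Hypothesis (H1) has been relaxed for structured functions: a smooth function plus a separable convex one (Refs. [3, 6, 7]), or a smooth function minus a convex one (Ref. [9]).

In all these cases, a nonstationary point admits a two-variable descent direction. For general $f$ this is false, and coordinate methods can stall even on convex piecewise linear functions (see, e.g., Ref. [10]). One standard remedy is to use a dense set of directions (Refs. [11–13]). Another is to let the objective deteriorate, as in $\epsilon$-relaxation and block subgradient methods (Refs. [14, 15]). To our knowledge, no monotone two-variable method has been proved to converge for all convex functions, let alone all locally Lipschitz ones.

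The aim of this paper is to show that neither remedy is needed. The points at which a method would stall can be avoided by descending slowly. The proposed scheme has the following features.

- Each step draws a pair of variables, samples $N$ acceptable points on the corresponding line, and moves to the *worst* of them. Only comparisons of function values are used.
- For every locally Lipschitz $f$ and almost every starting point, with probability one, every limit point of the whole sequence is Clarke stationary. Thus both (H1) and (H2) are removed.
- If the feasible set is bounded, the starting point is uniformly distributed and the parameters are suitably tuned, the number of updates is polynomial in $n$ and in the inverse of the accuracy.

In contrast with Ref. [1], the conclusion is probabilistic, a null set of starting points is excluded, and an arbitrary better point may not replace the computed one. The last two restrictions cannot be avoided. The results are theoretical, and we make no claim of practical efficiency.

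Several ingredients come from other fields. Keeping the worst of $N$ samples from a level set, with random labels to break ties, is the basic operation of Skilling's nested sampling (Ref. [16]). Sampling one improving point on a line is the step of improving hit-and-run (Ref. [17]). Moves that nearly preserve the level occur in overrelaxed slice sampling (Ref. [18]) and in the reluctant heuristic for spin glasses (Ref. [19]). Our random centers are auxiliary variables of the kind used in Ref. [20]. The main estimate starts from the integration by parts that proves Hardy's inequality (Ref. [21]).

Sect. 2 contains notation and known facts. In Sect. 3 we build vector fields from two-variable directions. The line search is studied in Sect. 4 and the algorithm is defined in Sect. 5. Convergence is proved in Sect. 6 and complexity bounds in Sect. 7. Appendix A justifies the restrictions mentioned above, and Appendix B counts function evaluations in the convex case.

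## 2 Notation and Preliminary Results

Replacing $x_i$ by $a_ix_i$, we assume from now on that $a=e$, the vector of all ones. We denote the feasible set by $\mathcal F$ and suppose that it has more than one point. It then has nonempty interior in the hyperplane $e^Tx=b$. Integrals, densities and the words "almost everywhere" (a.e.) on $\mathcal F$ refer to the Lebesgue measure of this hyperplane.

Throughout, $\|\cdot\|$ is the $1$-norm and $\operatorname{osc}g=\sup g-\inf g$. For $i<j$ we put $d^{i,j}=e_i-e_j$. There are

$$p=n(n-1)/2$$

such directions. The cone of feasible directions at $x\in\mathcal F$ is

$$D(x)=\{d:\ e^Td=0,\ d_i\ge0\text{ if }x_i=l_i,\ d_i\le0\text{ if }x_i=u_i\}.$$

Clarke's directional derivative and subdifferential (Ref. [22]) satisfy

$$f^\circ(x;d)=\limsup_{y\to x,\ \lambda\downarrow0}\frac{f(y+\lambda d)-f(y)}{\lambda}=\max_{\xi\in\partial f(x)}\xi^Td .$$

A point $x\in\mathcal F$ is *stationary* if $f^\circ(x;d)\ge0$ for all $d\in D(x)$. Under (H1) this is the definition of Ref. [1]. For convex $f$ it means that $x$ is a global minimizer.

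By Rademacher's theorem, a locally Lipschitz function $g$ on $\mathcal F$ is differentiable a.e. within the hyperplane. We write $\nabla g$ for this gradient and $\partial_{ij}g=\nabla g^Td^{i,j}$. We call $g$ a *potential* if it is bounded, locally Lipschitz, and of the form $\Psi\circ f$ with $\Psi$ nondecreasing.

We shall use two known results.

**Proposition 2.1** (Ref. [23]) *Let $M$ be locally Lipschitz on an interval. Then $M'=0$ a.e. on the inverse image of any null set. If $\phi$ is a bounded Borel function and $\Phi(m)=\int_0^m\phi$, then $(\Phi\circ M)'=\phi(M)M'$ a.e.*

**Proposition 2.2** (Ref. [24]) *Let $Y$ be a real random variable, let $\omega$ be independent of $Y$ and uniform on $[0,1]$, and put $F(y,\omega)=\Pr(Y<y)+\omega\Pr(Y=y)$. Then $F(Y,\omega)$ is uniform on $[0,1]$.*

## 3 Fields of Sparse Feasible Directions

The feasible directions among the $\pm d^{i,j}$ generate $D(x)$ (Proposition 3.3 of Ref. [1]). We need a representation with Lipschitz coefficients. For $d\neq0$ with $e^Td=0$, define

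$$\alpha_{ij}(d)=\frac{d_i^+d_j^--d_j^+d_i^-}{\|d\|/2},$$

where $d_i^\pm=\max\{\pm d_i,0\}$, and put $\alpha_{ij}(0)=0$.

**Proposition 3.1** *If $e^Td=0$, then*

$$d=\sum_{i<j}\alpha_{ij}(d)\,d^{i,j},\qquad\sum_{i<j}|\alpha_{ij}(d)|=\|d\|/2 .$$

*If $d\in D(x)$, then $\alpha_{ij}(d)d^{i,j}\in D(x)$. Each $\alpha_{ij}$ is Lipschitz with constant $3/2$.*

*Proof* Put $T=\|d\|/2=\sum_id_i^+=\sum_id_i^-$. Both identities follow by summation. If $\alpha_{ij}(d)>0$, then $d_i>0>d_j$, so $d\in D(x)$ implies $x_i<u_i$ and $x_j>l_j$. The case $\alpha_{ij}(d)<0$ is symmetric. Along any segment, $\alpha_{ij}$ is continuous and piecewise smooth. Since $|d_i|,|d_j|\le T$, its derivative is bounded in modulus by $|\dot d_i|+|\dot d_j|+|\dot T|\le\frac32\|\dot d\|$. □

A *weight* is a positive multiple of a function $\pi(x)=\exp(-\|x-c\|/\delta)$, with $c\in R^n$ and $\delta>0$. When $\mathcal F$ is bounded, positive constants are also called weights.

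Consider a field $v=\sum_{i<j}w_{ij}d^{i,j}$ whose coefficients $w_{ij}:\mathcal F\to R$ are Lipschitz with compact support. We call it *admissible for $\pi$* if, for all $i<j$,

$$w_{ij}(x)d^{i,j}\in D(x)\quad\forall x\in\mathcal F,\qquad\partial_{ij}(w_{ij}\pi)\ge-\pi\quad\text{a.e.} \tag{2}$$

These fields appear only in the analysis. We construct a local one and a global one.

**Proposition 3.2** *Let $\bar x\in\mathcal F$ be nonstationary. There are positive numbers $\rho,\epsilon,G$ and a field $v=\sum w_{ij}d^{i,j}$ such that:*

(i) *$\nabla f(x)^Tv(x)\le-\epsilon$ for a.e. $x\in\mathcal F$ with $\|x-\bar x\|\le3\rho$;*

(ii) *$\sum|w_{ij}\partial_{ij}f|\le G$ a.e. on $\mathcal F$;*

(iii) *for all $c\in R^n$ and $\delta\in(0,\rho]$, the field $(\delta/4)v$ is admissible for $\pi(x)=\exp(-\|x-c\|/\delta)$.*

*Proof* Choose $d\in D(\bar x)$ and $\epsilon>0$ with $\|d\|=2$ and $f^\circ(\bar x;d)<-\epsilon$. Take $\rho$ so small that, at feasible points within distance $4\rho$ of $\bar x$, we have $D(\bar x)\subseteq D(x)$ and, wherever the gradient exists, $\nabla f(x)^Td\le-\epsilon$. Let $G$ bound all the $|\partial_{ij}f|$ on this set. Put

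$$\chi(x)=\min\{1,(4-\|x-\bar x\|/\rho)^+\},\qquad w_{ij}=\alpha_{ij}(d)\chi .$$

Then $v=\chi d$, and Proposition 3.1 gives (i), (ii) and the first condition in (2). Moreover, $|\partial_{ij}\chi|\le2/\rho$ and $|\partial_{ij}\pi|\le2\pi/\delta$. Hence

$$\frac\delta4\,|\partial_{ij}(w_{ij}\pi)|\le\frac\delta4\Big(\frac2\rho+\frac2\delta\Big)\pi\le\pi .\qquad\square$$

**Proposition 3.3** *Let $\mathcal F$ be bounded with diameter $R$, let $y:\mathcal F\to\mathcal F$ be Lipschitz with constant $\Lambda$, and let $S\ge3(1+\Lambda)$. Then $v(x)=(y(x)-x)/S$ is admissible for constant weights, with coefficients satisfying $\sum|w_{ij}|\le R/(2S)$.*

*Proof* Put $w_{ij}(x)=\alpha_{ij}(y(x)-x)/S$. As $y(x)-x\in D(x)$, Proposition 3.1 gives the first condition in (2), the bound on the sum, and $|\partial_{ij}w_{ij}|\le\frac32(1+\Lambda)\|d^{i,j}\|/S\le1$. □

## 4 Least Improvement Line Search Algorithm

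Each trial point of the search carries a label in $[0,1]$, which serves only to break ties. We say that $(x',\omega')$ *precedes* $(x,\omega)$ if $f(x')<f(x)$, or if $f(x')=f(x)$ and $\omega'<\omega$.

**Algorithm 4.1** (Least Improvement Search, LIS$(x,d,\pi,N)$)

*Data.* A point $x\in\mathcal F$, a direction $d=d^{i,j}$, a weight $\pi$ and an integer $N\ge2$.

*Step 1.* Draw $\omega$ uniformly in $[0,1]$.

*Step 2.* Draw independent pairs $(x',\omega')$ until $N$ of them precede $(x,\omega)$. Here $x'$ has density proportional to $\pi$ on the chord $\{x+\lambda d:\lambda\in R\}\cap\mathcal F$, and $\omega'$ is an independent uniform label.

*Step 3.* Among these $N$ pairs, select the one preceded by all the others, and return its point.

The output is feasible and its value is at most $f(x)$. For large $N$ it lies at almost the same level as $x$, but it may be on the opposite side of a kink of $f$.

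To state the properties of the search, we fix a chord of positive length and identify it with a closed interval $I$ of values of $\lambda$. We regard $f$ and $\pi$ as functions on $I$, and scale $\pi$ so that $d\nu=\pi\,d\lambda$ is a probability measure. Let $P\psi(\lambda)$ be the expected value of $\psi$ at the output when the search starts at $\lambda$. If the search does not stop, we define its output to be the starting point.

**Proposition 4.1** *For a.e. starting point in $I$, Algorithm LIS stops with probability one. Moreover, let $\psi$ be a bounded Borel function on $I$.*

(i) *If $\psi\ge0$, then $\int P\psi\,d\nu\le\frac N{N-1}\int\psi\,d\nu$.*

(ii) *Let $g$ be a potential and let $w:I\to R$ be Lipschitz with compact support. Suppose that $w\ge0$ at the left endpoint of $I$ and $w\le0$ at the right endpoint, whenever these are finite. Suppose also that $(w\pi)'\ge-\pi$ and $\theta:=-wg'/N\ge-1/2$ a.e. Then*

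$$\int(P\psi)^2e^{-g}\,d\nu\le\frac N{N-1}\int\frac{\psi^2}{1+\theta}\,e^{-g}\,d\nu . \tag{3}$$

*Proof* In this proof, $E$ denotes expectation when $\lambda$ has law $\nu$ and $\omega$ is an independent uniform label. A trial pair precedes $(\lambda,\omega)$ with probability

$$s(\lambda,\omega)=\nu\{f<f(\lambda)\}+\omega\,\nu\{f=f(\lambda)\}.$$

By Proposition 2.2, $s$ is uniform on $[0,1]$. In particular $s>0$ almost surely, which proves termination.

Write $s'=s(\lambda',\omega')$. Up to a null set, the pairs preceding $(\lambda,\omega)$ are those with $s'<s$. The pair selected at Step 3 therefore has density $N(s')^{N-1}s^{-N}$ on this set, with respect to the law of a trial pair. Put $\bar\psi(\sigma)=E[\psi\mid s=\sigma]$. Then, for a.e. $\lambda$,

$$P\psi(\lambda)=\int_0^1h(s(\lambda,\omega))\,d\omega,\qquad h(s)=\frac N{s^N}\int_0^s\sigma^{N-1}\bar\psi(\sigma)\,d\sigma, \tag{4}$$

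and we set $h(0)=0$. Assertion (i) follows from Fubini's theorem, because $N\sigma^{N-1}\int_\sigma^1s^{-N}ds\le N/(N-1)$.

We turn to (ii). The function $h$ is bounded and locally absolutely continuous on $(0,1]$, and $\bar\psi=h+sh'/N$ a.e. Thus

$$2\bar\psi h-h^2=(1-1/N)h^2+(sh^2)'/N .$$

Put $H=h(s(\lambda,\omega))$. Integration over $(0,\sigma)$ gives

$$E\big[(2\psi H-H^2)1_{\{s<\sigma\}}\big]=\Big(1-\frac1N\Big)E\big[H^21_{\{s<\sigma\}}\big]+\frac{\sigma h(\sigma)^2}N . \tag{5}$$

Let $M=e^{-g}$ and $\sigma(m)=\nu\{M>m\}$. Since $M$ is a nonincreasing function of $f$,

$$\sigma(M(\lambda))\le s(\lambda,\omega)\le\nu\{M\ge M(\lambda)\}. \tag{6}$$

Hence $M>m$ implies $s\le\sigma(m)$, and $M\le m$ implies $s\ge\sigma(m)$. The events $\{M>m\}$ and $\{s<\sigma(m)\}$ thus agree up to a null set. Define

$$\Phi(m)=\int_0^mh(\sigma(r))^2\,dr\ge0,$$

so that $E\,\Phi(M)=\int_0^\infty\sigma(m)h(\sigma(m))^2dm$. Taking $\sigma=\sigma(m)$ in (5) and integrating over $m>0$, we obtain

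$$E[(2\psi H-H^2)M]=\Big(1-\frac1N\Big)E[H^2M]+\frac1NE\,\Phi(M). \tag{7}$$

The two outer terms of (6) coincide unless $M(\lambda)$ is one of the countably many atoms of the law of $M$. By Proposition 2.1, $M'=0$ a.e. on the set where this happens. The same proposition then gives $(\Phi\circ M)'=H^2M'$ a.e. Since $wM'=N\theta M$, integration by parts yields

$$N\,E[\theta H^2M]=\int_Iw\pi\,(\Phi\circ M)'\,d\lambda\le-\int_I(w\pi)'\,\Phi(M)\,d\lambda\le E\,\Phi(M).$$

The boundary terms are nonpositive because of the signs of $w$ at the endpoints. Substituting in (7), we find

$$\Big(1-\frac1N\Big)E[H^2M]\le E\big[(2\psi H-(1+\theta)H^2)M\big]\le E\Big[\frac{\psi^2M}{1+\theta}\Big].$$

The last step maximizes a concave quadratic in $H$. Finally, (4) and Jensen's inequality give $\int(P\psi)^2M\,d\nu\le E[H^2M]$. This proves (3). □

## 5 Decomposition Algorithm

A *cycle* with data $(z^0,\pi,N,K)$ is the sequence

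$$z^{t+1}=\mathrm{LIS}(z^t,d^t,\pi,N),\qquad t=0,\dots,K-1,$$

where the $d^t$ are drawn independently and uniformly from the $p$ directions $d^{i,j}$.

The algorithm is a succession of cycles. The number $N$ tends to infinity, so that kinks of any sharpness are eventually handled. The weight keeps each cycle near its first point. Its center is chosen at random so that, given the center, the first point still has a density.

**Algorithm 5.1** (Least Improvement Decomposition, LID)

*Data.* A point $x^1\in\mathcal F$ and numbers $r_k\ge1/k$ with $r_k\to0$.

For $k=1,2,\dots$, perform the following steps.

*Step 1.* Set $N_k=k+1$, $K_k=k2^k$ and $\delta_k=r_k2^{-k}$.

*Step 2.* Draw $\zeta^k\in R^n$ with density $q_k(\zeta)=(2\delta_k)^{-n}\exp(-\|\zeta\|/\delta_k)$. Set $c^k=x^k+\zeta^k$ and $\pi_k(x)=q_k(x-c^k)$.

*Step 3.* Compute the cycle $z^{k,0}=x^k,z^{k,1},\dots,z^{k,K_k}$ with data $(x^k,\pi_k,N_k,K_k)$.

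*Step 4.* Set $x^{k+1}=z^{k,K_k}$.

The *sequence generated by LID* consists of all the points $z^{k,t}$, in the order in which they are computed. The centers $c^k$ are not iterates, and $f$ is not evaluated at them. Thus LID is a monotone two-variable method.

We first record two estimates for a single cycle. The second one involves the derivative along the whole field $v$, although each step follows only one of the directions $d^{i,j}$.

**Proposition 5.1** *Consider a cycle with $\int_{\mathcal F}\pi=1$, and let $z^0$ have density at most $B\pi$.*

(i) *All the searches stop with probability one, and $z^t$ has density at most $B\big(\frac N{N-1}\big)^t\pi$.*

(ii) *Let $g$ be a potential and let $v=\sum w_{ij}d^{i,j}$ be admissible for $\pi$. If $\sum|w_{ij}\partial_{ij}g|\le Q\le N/2$ a.e., then*

$$E\exp\Big(-\frac1{2pN}\sum_{t=1}^K\nabla g(z^t)^Tv(z^t)\Big)\le B\exp\Big(\frac{\operatorname{osc}g}2+\frac K{2(N-1)}+\frac{KQ^2}{pN^2}\Big). \tag{8}$$

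*Proof* Let $P_{ij}$ be the transition operator of the search along $d^{i,j}$. Put $P=p^{-1}\sum P_{ij}$ and $\kappa=N/(N-1)$. Integrating Proposition 4.1(i) over parallel chords gives $\int(P\psi)\pi\le\kappa\int\psi\pi$ for bounded $\psi\ge0$. Assertion (i) follows by induction on $t$.

For (ii), put $d\mu=e^{-g}\pi\,dx$ and $\theta_{ij}=-w_{ij}\partial_{ij}g/N$. Then $\sum|\theta_{ij}|\le Q/N\le1/2$. By (2), Proposition 4.1(ii) applies on almost every chord parallel to $d^{i,j}$. Since $(1+\theta)^{-1}\le1-\theta+2\theta^2$ for $\theta\ge-1/2$, we have a.e.

$$\frac1p\sum_{i<j}\frac1{1+\theta_{ij}}\le1-A\le e^{-A},\qquad A=-\frac{\nabla g^Tv}{pN}-\frac{2Q^2}{pN^2}.$$

We take a bounded Borel version of $A$; by (i), the choice is immaterial. By convexity of the square, (3) and Fubini's theorem,

$$\int(P\psi)^2d\mu\le\frac1p\sum_{i<j}\int(P_{ij}\psi)^2d\mu\le\kappa\int\psi^2e^{-A}d\mu .$$

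Define $\psi_0=1$ and $\psi_{t+1}=P(e^{A/2}\psi_t)$. Then $\int\psi_K^2\,d\mu\le\kappa^K\mu(\mathcal F)$. The Markov property and the Cauchy–Schwarz inequality give

$$E\exp\Big(\frac12\sum_{t=1}^KA(z^t)\Big)=E\,\psi_K(z^0)\le B\Big(\int\psi_K^2\,\pi\Big)^{1/2}\le B\big(\kappa^Ke^{\operatorname{osc}g}\big)^{1/2}.$$

As $\log\kappa\le1/(N-1)$, this implies (8). □

**Proposition 5.2** *Let $x^1$ have density at most $B$. Then LID is well defined with probability one, and $x^k$ has density at most $B\exp(2^k)$. Each pair $(z^{k,t},c^k)$ has density at most $B\exp(2^{k+1})\,q_k(z-c)$ on $\mathcal F\times R^n$.*

*Proof* The bound on $x^k$ holds for $k=1$. If it holds for some $k$, then $(x^k,c^k)$ has density at most $B\exp(2^k)q_k(z-c)$. Apply Proposition 5.1(i) conditionally on $c^k$. During the cycle the bound grows by a factor of at most $(1+1/k)^{K_k}\le\exp(2^k)$, which proves the claim for the pairs. Integration over $c$ gives the bound for $x^{k+1}$. □

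## 6 Convergence Analysis

We can now prove the main result.

**Proposition 6.1** *Let $f$ be locally Lipschitz. For almost every $x^1\in\mathcal F$, with probability one, Algorithm LID is well defined and every limit point of the sequence it generates is a stationary point of Problem (1).*

*Proof* By Fubini's theorem, it suffices to treat a random $x^1$ whose density is positive on $\mathcal F$ and bounded by some $B$.

Fix a nonstationary point $\bar x$, and take $\rho,\epsilon,G,v$ from Proposition 3.2. Let $U_j\subset R^n$ be the closed ball with center $\bar x$ and radius $j\rho$. We show that, with probability one, no limit point lies in the interior of $U_1$. This is enough, because countably many such open balls cover all the nonstationary points.

Let $V<\infty$ bound the measure of the intersection of $\mathcal F$ with any ball of radius $4\rho$. Put

$$\tau_k=2^k=r_k/\delta_k,\qquad\gamma=16p/\epsilon,\qquad\eta_k=r_k/(6\gamma).$$

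*(a) Cycles near $\bar x$ have small diameter.* Let $\mathcal A_k$ be the event that, for some $t$, we have $\|z^{k,t}-c^k\|>6r_k$ and at least one of the points $z^{k,t},c^k$ lies in $U_4$. Since $\int e^{\|\zeta\|/(2\delta_k)}q_k(\zeta)\,d\zeta=2^n$, Markov's inequality gives

$$\int_{\|\zeta\|>6r_k}q_k(\zeta)\,d\zeta\le2^ne^{-3\tau_k}.$$

For fixed $\zeta=z-c$, the set of $z\in\mathcal F$ with $z\in U_4$ or $z-\zeta\in U_4$ has measure at most $2V$. By Proposition 5.2,

$$\Pr(\mathcal A_k)\le(K_k+1)\,Be^{2\tau_k}\cdot2V\cdot2^ne^{-3\tau_k}. \tag{9}$$

These bounds are summable.

*(b) Cycles near $\bar x$ decrease $f$.* Let $\mathcal B_k$ be the event that $c^k\in U_4$, the whole of cycle $k$ lies in $U_3$, and $f(x^{k+1})>f(x^k)-\eta_k$. On this event, all the values of $f$ in the cycle belong to one open interval $(j\eta_k,(j+3)\eta_k)$ with $j$ an integer. Since $f$ is bounded on $U_3$ and $r_k\ge1/k$, only $O(k)$ values of $j$ can occur.

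Fix $j$, and let $\mathcal B_{k,j}$ be the corresponding part of $\mathcal B_k$. We use the field $\tilde v=(\delta_k/4)v$ and the potential

$$g=\frac{4\gamma}{\delta_k}\min\{(f-j\eta_k)^+,\,3\eta_k\}.$$

Then $\operatorname{osc}g\le2\tau_k$, and we may take $Q=\gamma G$. For large $k$, the field $\tilde v$ is admissible for $\pi_k$ whatever the center is, and

$$Q\le\frac{N_k}2,\qquad\frac{K_kQ^2}{pN_k^2}\le\frac{\tau_k}2 .$$

As $K_k/(N_k-1)=\tau_k$, the exponent on the right of (8) is at most $2\tau_k$. On $\mathcal B_{k,j}$ we have, almost surely, $-\nabla g^T\tilde v\ge\gamma\epsilon=16p$ at every point of the cycle. The exponent on the left of (8) is then at least $8K_k/N_k\ge4\tau_k$.

Let $m(c)$ be the density of $c^k$, and put $Z(c)=\int_{\mathcal F}q_k(x-c)\,dx$. By Proposition 5.2, the conditional density of $x^k$ given $c^k=c$ is at most $Be^{\tau_k}Z(c)/m(c)$ times the normalized weight. Hence (8) and Markov's inequality give

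$$\Pr(\mathcal B_{k,j})\le Be^{\tau_k}e^{-2\tau_k}\int_{U_4}Z(c)\,dc\le BVe^{-\tau_k}. \tag{10}$$

The last inequality follows from the substitution $\zeta=x-c$, as in (a). Thus $\Pr(\mathcal B_k)=O(ke^{-\tau_k})$, which is summable.

*(c) Conclusion.* By the Borel–Cantelli lemma, with probability one only finitely many of the events $\mathcal A_k,\mathcal B_k$ occur. Consider such a realization, and let $\mathcal K$ be the set of indices of the cycles that meet $U_2$.

Let $k\in\mathcal K$ be large, so that $12r_k\le\rho$. Since $\mathcal A_k$ fails, the center $c^k$ is within $6r_k$ of $U_2$, and hence lies in $U_4$. For the same reason, every point of the cycle is then within $6r_k$ of $c^k$. The cycle therefore lies in $U_3$. Since $\mathcal B_k$ also fails, we have

$$\max_{t,t'}\|z^{k,t}-z^{k,t'}\|\le12r_k,\qquad f(x^{k+1})\le f(x^k)-\frac{r_k}{6\gamma}. \tag{11}$$

Suppose that a limit point lies in the interior of $U_1$. The function values are nonincreasing and have a convergent subsequence, so they are bounded below. By (11), $\sum_{k\in\mathcal K}r_k<\infty$.

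Infinitely many cycles meet $U_1$. Choose one with index $k_0$ so large that (11) holds for all $k\in\mathcal K$ with $k\ge k_0$, and

$$12\sum_{k\in\mathcal K,\ k\ge k_0}r_k<\rho .$$

Consecutive cycles share a point. By induction and (11), all cycles from $k_0$ onward lie in $U_2$. Hence $\mathcal K$ contains every $k\ge k_0$, and $\sum_kr_k<\infty$. This contradicts $r_k\ge1/k$. □

In particular, if $f$ is convex and its initial level set is bounded, the function values converge to the minimum, for almost every starting point and with probability one.

**Remark 6.1** The form of the constraints enters the proof only through Proposition 3.2. There we used that $D(\bar x)\subseteq D(x)$ near $\bar x$, and that $D(\bar x)$ is generated by the feasible members of a fixed finite symmetric set of directions. Proposition 6.1 therefore holds, with the same proof, on any polyhedron equipped with such a set of directions parallel to its affine hull. On a box, or on $R^n$, the coordinate directions suffice. With $m$ linear equations and bounds, one can use the elementary vectors of the null space, which have at most $m+1$ nonzero components (Ref. [25]).

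## 7 Complexity Bounds on Bounded Feasible Sets

The parameters of LID do not depend on $f$, and we claim no rate for that schedule. Here we analyze a single cycle whose parameters are tuned to an accuracy $\varepsilon\in(0,1/2]$.

We assume that $\mathcal F$ is bounded, with diameter $R$, and that the weight is constant. We also assume that the density of $z^0$ is at most $B$ times the uniform density on $\mathcal F$. The last point of the cycle has a density, so it may serve as the starting point of LID in Proposition 6.1.

**Proposition 7.1** *Let $f$ be convex and Lipschitz with constant $G>0$ on $\mathcal F$, with minimum value $f^*$. If $N\ge32p/\varepsilon^2$, then*

$$\Pr\big(f(z^K)-f^*>\varepsilon GR\big)\le B\,\varepsilon^{-6p}\,e^{-K/(2N)} .$$

*Proof* Let $x^*$ be a minimizer. By Proposition 3.3, $v(x)=(x^*-x)/3$ is admissible, with $\sum|w_{ij}|\le R/6$. Take

$$g=12p\log\max\{f-f^*,\ \varepsilon GR\}.$$

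Then $\operatorname{osc}g\le12p\log(1/\varepsilon)$ and $|\partial_{ij}g|\le24p/(\varepsilon R)$. We may therefore take $Q=4p/\varepsilon\le N/2$. The exponent on the right of (8) is at most $6p\log(1/\varepsilon)+3K/(2N)$.

If $f(z^K)-f^*>\varepsilon GR$, monotonicity gives the same inequality at every point of the cycle. By convexity, $\nabla f(x)^T(x-x^*)\ge f(x)-f^*$. Hence, almost surely, $-\nabla g^Tv\ge4p$ at all these points, and the exponent on the left of (8) is at least $2K/N$. Markov's inequality completes the proof. □

With $N=\lceil32p/\varepsilon^2\rceil$, the failure probability is at most $\beta$ after

$$K=\big\lceil2N\big(6p\log(1/\varepsilon)+\log(B/\beta)\big)\big\rceil \tag{12}$$

updates. For fixed $B$ and $\beta$, this is $O(n^4\varepsilon^{-2}\log(1/\varepsilon))$.

For nonconvex $f$, we use Goldstein's subdifferential (Ref. [26]) and the associated gap:

$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial f(x'),\qquad\Gamma_\delta(x)=\min_{\xi\in\partial_\delta f(x)}\ \max_{y\in\mathcal F}\ \xi^T(x-y).$$

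Both sets in the second formula are compact and convex, so the minimum and maximum can be interchanged. In particular, $\Gamma_0(x)=0$ exactly when $x$ is stationary.

**Proposition 7.2** *Let $f$ be Lipschitz with constant $G>0$ on an open set containing all points within distance $\varepsilon R$ of $\mathcal F$. If $N\ge4p/\varepsilon^2$ and $K\ge N(15np/\varepsilon^2+\log B)$, then*

$$\frac1K\sum_{t=1}^KE\,\Gamma_{\varepsilon R}(z^t)\le4\varepsilon GR .$$

*Proof* Put $\delta=\varepsilon R$ and $h=\delta/(4n)$. Round $x\in\mathcal F$ to the random grid point $c(x)$ given by

$$c_i(x)=h\lfloor x_i/h+\omega_i\rfloor,$$

where the $\omega_i$ are uniform on $[0,1]$ and do not depend on $x$. Then $\|c(x)-x\|\le\delta/4$ and $\Pr(c(x)\ne c(x'))\le\|x-x'\|/h$.

For each of the finitely many grid points $c$ that can occur, choose $x_c\in\mathcal F$ with $\|x_c-c\|\le\delta/4$. By the minimax theorem, there is $y_c\in\mathcal F$ such that

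$$\xi^T(x_c-y_c)\ge\Gamma_{\delta/2}(x_c)\qquad\forall\xi\in\partial_{\delta/2}f(x_c).$$

The map $y(x)=E\,y_{c(x)}$ takes values in $\mathcal F$ and is Lipschitz with constant $R/h=4n/\varepsilon$.

If $c=c(x)$, then $\|x-x_c\|\le\delta/2$, so $\partial f(x)\subseteq\partial_{\delta/2}f(x_c)\subseteq\partial_\delta f(x)$. Wherever $\nabla f(x)$ exists, it follows that

$$\nabla f(x)^T(x-y_c)\ge\min_{\xi\in\partial f(x)}\xi^T(x-y_c)\ge\Gamma_{\delta/2}(x_c)-\frac{G\delta}2\ge\Gamma_\delta(x)-G\delta .$$

By averaging, the same bound holds with $y(x)$ in place of $y_c$.

Apply Proposition 3.3 with $S=15n/\varepsilon$. Put $Q=2p/\varepsilon$ and $g=SQf/(GR)$. Then $\operatorname{osc}g\le SQ$, and a.e. we have

$$\sum|w_{ij}\partial_{ij}g|\le Q\le\frac N2,\qquad-\nabla g^Tv\ge Q\Big(\frac{\Gamma_\delta}{GR}-\varepsilon\Big).$$

Jensen's inequality and (8) yield

$$\frac1{\varepsilon N}\sum_{t=1}^K\Big(\frac{E\,\Gamma_\delta(z^t)}{GR}-\varepsilon\Big)\le\log B+\frac{15np}{\varepsilon^2}+\frac KN+\frac{4pK}{\varepsilon^2N^2}\le\frac{3K}N .$$

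Multiplying by $\varepsilon N/K$ gives the assertion. □

For fixed $B$, the smallest permitted parameters give $K=O(n^5\varepsilon^{-4})$. Both propositions count two-variable updates, each of which needs at least $N$ function evaluations. Appendix B bounds the number of evaluations for convex $f$. We do not prove such a bound in the nonconvex case.

## Appendix A: Necessity of the Restrictions

Consider the convex problem

$$\min\ 2|x_1-x_2|+x_3\quad\text{s.t.}\quad x_1+x_2+x_3=1,\quad x\ge0 . \tag{13}$$

It satisfies (H2), and its only stationary point is $(1/2,1/2,0)$. Put

$$\mathcal T=\{x\in\mathcal F:\ x_1=x_2,\ x_3>0\},\qquad\mathcal O=\{x\in\mathcal F:\ x_3>|x_1-x_2|\}.$$

**Proposition A.1** *A monotone two-variable method for (13) that reaches a point of $\mathcal T$ stays at that nonstationary point. For every $x$ in the relatively open set $\mathcal O$ and every $i<j$, the minimizer of $f$ on the chord through $x$ along $d^{i,j}$ belongs to $\mathcal T$.*

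*Proof* If $x_1=x_2$, then $f(x+\lambda d^{i,j})\ge f(x)+|\lambda|$ for each of the three directions. This proves the first assertion. If $x\in\mathcal O$, each of the three lines through $x$ meets the plane $x_1=x_2$ at a feasible point whose third component is at least $x_3-|x_1-x_2|>0$. By the same inequality, this point is the unique minimizer on the line. □

Thus no monotone two-variable method converges from every starting point, and exact line searches fail on a set of positive measure. Moreover, the acceptance rule of Ref. [1] would allow the output of a search started in $\mathcal O$ to be replaced by a point of $\mathcal T$. It therefore cannot be kept in Proposition 6.1.

## Appendix B: Function Evaluations in the Convex Case

In the setting of Proposition 7.1, the points of the chord with value at most $f(x)$ form an interval $J$ containing $x$. The search can then be carried out by the shrinkage procedure of Ref. [18].

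Start with the whole chord as a bracket, and draw trial points uniformly in the current bracket. Accept a trial point if its value is at most $f(x)$. Otherwise, cut the bracket at that point and keep the part containing $x$. After $N$ acceptances, return the first accepted point of largest value.

**Proposition B.1** *In the setting of Proposition 7.1, this implementation does not change the law of the cycle. The expected number of trial points in each search is at most*

$$2N+9+4\log B+\frac{4K}{N-1}.$$

*Proof* The bracket always contains $J$, so the accepted points are independent and uniform on $J$. By convexity, ties have positive probability only at the minimum value on the chord. Both tie rules then return a uniform point of the interval of minimizers. This proves the first assertion.

Let $\ell_1,\ell_2$ be the lengths of the two parts of the bracket outside $J$. A rejection decreases $\ell_1+\ell_2$, in expectation, by

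$$\frac{\ell_1^2+\ell_2^2}{2(\ell_1+\ell_2)}\ge\frac{\ell_1+\ell_2}4 .$$

After $m$ rejections, the probability that $\ell_1+\ell_2$ exceeds the length of $J$ is therefore at most $\min\{1,(3/4)^m/\nu(J)\}$. Summing over $m$, the expected number of rejections in this phase is at most $5+4\log(1/\nu(J))$. Afterwards each trial is accepted with probability at least $1/2$, so the expected number of further rejections is at most $N$. There are also $N$ acceptances.

With $s$ as in Proposition 4.1, we have $\nu(J)\ge s$. Propositions 2.2 and 5.1(i) give $\Pr(s\le\sigma)\le Be^{K/(N-1)}\sigma$. Hence $E\log(1/\nu(J))\le1+\log B+K/(N-1)$, and the bound follows. □

With the parameters in (12) and fixed $B$ and $\beta$, the expected total number of function evaluations is $O(n^6\varepsilon^{-4}\log(1/\varepsilon))$.
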